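# Sharp Worst-Case Rates for Deflation and Low-Rank Preconditioning on Perturbed Systems with Regular Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequences of symmetric positive-definite systems are often accelerated by extracting $k$ vectors from a reference matrix $A$ and reusing them in the conjugate gradient (CG) method for a nearby matrix. We optimize this procedure over all $k$-dimensional deflation subspaces and all symmetric positive-definite identity-plus-rank-$k$ preconditioners. The analysis is in exact arithmetic and in the worst case over right-hand sides and perturbations of relative size $\eta\le 1/e$. If the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $A$ decay at most polynomially, the best error reduction after $\ell$ iterations is $\exp(-\ell\sqrt{\lambda_n/\lambda_m})$, up to constants in the prefactor and the exponent, where
$$m=\ell+k\min\{\ell,\lfloor\log(1/\eta)\rfloor\}.$$
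This holds provided that $m\le n$ and $\lambda_m/\lambda_n$ exceeds a constant. Methods based on eigenvectors obey the same law with only $m=\ell+k$. For separated spectra with a limiting distribution, in the regime $1\ll\log(1/\eta)\ll\ell\ll n$ with $k\log(1/\eta)$ proportional to $n$, we determine the optimal asymptotic convergence factor exactly. In both settings, a preconditioner attains the optimal rate without the setup products that deflation requires.

## 1. Introduction

When related symmetric positive-definite (SPD) systems are solved one after another, it is common to keep a few vectors from one system and use them to accelerate CG on the next. The vectors either span a deflation subspace [21, 23] or define a low-rank preconditioner for preconditioned CG (PCG) [5, 10, 12]. They are usually approximate eigenvectors, a natural choice when the objective is the condition number [10, 15]. The sensitivity of these methods to errors in the spectral information is studied in [7, 11, 17].

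Diouane, Gürol, Mouhtal, and Orban [6] consider a changing matrix $A(t)=A+tE$ with $\|E\|_F=1$. They compare deflated CG, which needs $k$ products with $A(t)$ before it starts, with a scaled spectral preconditioner, which needs none. For simple eigenvalues, a fixed $E$, and small $t$, they bound the squared PCG error at step $\ell+1$ by a multiple of the squared deflated CG error at step $\ell$, plus an $O(t^2)$ term that may grow exponentially with $\ell$. Bounds over a class of perturbations are left open. Their comparison raises a more basic question: how much can $k$ stored vectors achieve on a perturbed system, and is deflation needed to achieve it?

Earlier work points in two directions. For a fixed matrix, $k$ vectors can do much more than remove $k$ eigenvalues. Every interlacing spectrum is that of a compression [8], and a rank-$k$ update can change the number of distinct eigenvalues by a factor $k+1$ [9]. Neuenhofen [20] recycles a Krylov space of dimension $k\ell$ with $O(k)$ vectors and $O(\ell)$ products, using dedicated algorithms. On the other hand, convergence that relies on isolated eigenvalues can deteriorate severely when they are replaced by tiny intervals [14, 19, 22]. The latter results concern a given spectrum. Here the user designs the spectrum, so a lower bound must hold against every design.

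We determine how the two effects balance. Let $\eta$ be the relative size of the perturbation and $\ell$ the iteration budget. Theorem 4.3 treats spectra that decay at most polynomially, as long as the remaining condition number exceeds a constant. It shows that one well-chosen vector is worth
$$\Theta\bigl(\min\{\ell,\log(1/\eta)\}\bigr)$$
eigenvectors. The lower bound covers all deflation subspaces and all SPD identity-plus-rank-$k$ preconditioners. The result is nonasymptotic and allows multiple eigenvalues.

Theorem 5.3 gives the exact constant in an asymptotic regime, for separated spectra with a limiting distribution. The optimal convergence factor depends on $k$ and $\eta$ only through $k\log(1/\eta)/n$. It is determined by a logarithmic energy problem with a quadratic penalty. To our knowledge, these are the first matching bounds for the best reusable subspace or low-rank preconditioner as a function of the perturbation size.

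Section 2 formulates the problem. Section 3 gives constructions and upper bounds for arbitrary SPD matrices. Sections 4 and 5 prove the two main theorems. Section 6 discusses cost and examples, and Section 7 concludes.

**Notation.** The SPD matrix $A\in\mathbb R^{n\times n}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $s_1,\dots,s_n$. We set $\kappa_m=\lambda_m/\lambda_n$ and write $\mathcal R(X)$ for the range of $X$. The set $\mathbb P_\ell(0)$ consists of the polynomials of degree at most $\ell$ that equal $1$ at zero. For a finite multiset $\Sigma\subset(0,\infty)$,
$$\varepsilon_\ell(\Sigma)=\min_{p\in\mathbb P_\ell(0)}\ \max_{x\in\Sigma}|p(x)|.$$
Logarithms are natural, $\log_+=\max\{\log,0\}$, and arithmetic is exact.

## 2. Deflated CG and PCG for a class of perturbations

For $0\le\eta\le1/e$, define
$$\mathcal B_\eta=\{\widetilde A=\widetilde A^\top:(1-\eta)A\preceq\widetilde A\preceq(1+\eta)A\},\qquad D=\log(1/\eta)\in[1,\infty].$$
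The set of matrices $A+tE$ with $E$ symmetric and $\|E\|_F\le1$ contains $\mathcal B_{t/\|A\|_F}$ and is contained in $\mathcal B_{t/\lambda_n}$. For $t\le\lambda_n/e$, our upper bounds therefore apply to that set with $D=\log(\lambda_n/t)$, and our lower bounds with $D=\log(\|A\|_F/t)$.

**Definition 2.1.** Let $1\le k<n$. A *$k$-vector method* $\mathcal M$ for $\widetilde Ax=b$ is of one of two types.

- **(D)** Deflated CG with a full-rank $W\in\mathbb R^{n\times k}$. Its *effective spectrum* $\Sigma(\mathcal M,\widetilde A)$ is the multiset of nonzero eigenvalues of the projected matrix $\widetilde A-\widetilde AW(W^\top\widetilde AW)^{-1}W^\top\widetilde A$.
- **(P)** PCG with an SPD matrix $F$ such that $\operatorname{rank}(F-I)\le k$. Its effective spectrum is the spectrum of $F^{1/2}\widetilde AF^{1/2}$.

The matrices $W$ and $F$ may depend arbitrarily on $A$, $\eta$, and the iteration budget, but not on $\widetilde A$ or $b$. The method is *spectral* if $\mathcal R(W)$, respectively $\mathcal R(F-I)$, is invariant under $A$.

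Both methods of [6] are spectral. Type (P) also includes rank-$k$ Nyström preconditioners [10] and limited-memory preconditioners [12] built from $k/2$ arbitrary directions.

The energy-norm errors of deflated CG are those of CG on the nonsingular part of the projected matrix [6, Section 2]. The minimax bound for CG is attained at each step by some initial error [13]. Hence, for either type, the supremum over $b$ of $\|x^*-x_\ell\|_{\widetilde A}/\|x^*-x_0\|_{\widetilde A}$ equals $\varepsilon_\ell(\Sigma(\mathcal M,\widetilde A))$. For type (D), $x_0$ includes the initial correction in $\mathcal R(W)$. We study
$$\mathcal E_\ell(\mathcal M,\eta)=\sup_{\widetilde A\in\mathcal B_\eta}\varepsilon_\ell(\Sigma(\mathcal M,\widetilde A)),\qquad 
\mathcal E^*_{k,\ell}(\eta)=\inf_{\mathcal M}\mathcal E_\ell(\mathcal M,\eta),$$
where the infimum is over all $k$-vector methods. The infimum over spectral methods is denoted $\mathcal E^{\rm sp}_{k,\ell}(\eta)$.

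**Lemma 2.2.** *Let $\mathcal M$ be a $k$-vector method.*

1. *If $\widetilde A\in\mathcal B_\eta$, then $\Sigma(\mathcal M,\widetilde A)$ is obtained by multiplying each element of $\Sigma(\mathcal M,A)$ by a factor in $[1-\eta,1+\eta]$.*
2. *Every choice of such factors is realized by some $\widetilde A\in\mathcal B_\eta$.*
3. *$\Sigma(\mathcal M,A)$ contains elements $\mu_1\ge\dots\ge\mu_{n-k}$ with $\lambda_{i+k}\le\mu_i\le\lambda_i$.*

*Proof.* For type (D), use an orthonormal basis adapted to $\mathcal R(W)$. The projected matrix is $\operatorname{diag}(0,S)$, where $S$ is the Schur complement of the leading block $A_{11}$. Since $v^\top Sv$ is the minimum over $z$ of the quadratic form of $A$ at $(z,v)$, the map $A\mapsto S$ is monotone and positively homogeneous. This gives (1).

For (2), write $A=L\operatorname{diag}(A_{11},S)L^\top$ with $L$ unit block lower triangular, and rescale the eigenvalues of $S$ while keeping its eigenvectors. Statement (3) is Cauchy interlacing, because $S^{-1}$ is the trailing block of $A^{-1}$.

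For type (P), (1) and (2) follow by congruence with $F^{1/2}$. The matrix $A^{1/2}FA^{1/2}-A$ has $k_+$ positive and $k_-$ negative eigenvalues, with $k_++k_-\le k$. By Weyl's inequalities, the $(i+k_+)$th largest eigenvalue of $A^{1/2}FA^{1/2}$ lies in $[\lambda_{i+k},\lambda_i]$. ∎

## 3. Convergence with clustered spectra

### 3.1. Construction of the vectors

We mix $m\ge k$ eigenvectors into $k$ vectors, so that the leading eigenvalues collapse onto a few *nodes*. That this is possible is a case of the classical converse of interlacing [8]. We record explicit formulas.

**Lemma 3.1.** *Let $k\le m\le n$, $\theta\in[\lambda_n,\lambda_m]$, $d=\lfloor m/(k+1)\rfloor$, and $\nu_j=\lambda_{j(k+1)}$ for $1\le j\le d$. There is a $k$-vector method of each type such that every element of $\Sigma(\mathcal M,A)$ belongs to*
$$\{\nu_1,\dots,\nu_d\}\cup\{\theta\}\cup\{\lambda_{m+1},\dots,\lambda_n\}.$$

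*Proof.* Fix $r\in\{1,\dots,k\}$. Let $(a_j,v_j)$, $j=0,\dots,h$, be the eigenpairs with indices $r+j(k+1)\le m$. Then $a_0\ge\nu_1\ge a_1\ge\dots\ge\nu_h\ge a_h$. After equal neighbors are cancelled, the interlacing is strict. Therefore
$$\frac{\prod_{j=1}^h(z-\nu_j)}{\prod_{j=0}^h(z-a_j)}=\sum_{j=0}^h\frac{\pi_j}{z-a_j},\qquad \pi_j\ge0,\quad\sum_j\pi_j=1.$$
Define
$$w_r=\sum_j\sqrt{\pi_j/a_j}\;v_j,\qquad u_r=\sum_j\sqrt{\pi_j(1-\theta/a_j)}\;v_j,$$
and set $W=[w_1,\dots,w_k]$ and $F=I-\sum_ru_ru_r^\top$. Different values of $r$ use disjoint sets of eigenvectors, and $\|u_r\|_2<1$. Thus $W^\top AW=I$ and $F$ is SPD.

On the span of $v_0,\dots,v_h$, the characteristic polynomial of $A^{1/2}FA^{1/2}$ is
$$\prod_j(z-a_j)\Bigl(1+\sum_j\frac{\pi_j(a_j-\theta)}{z-a_j}\Bigr)=(z-\theta)\prod_{j=1}^h(z-\nu_j).$$
The same computation with $\theta=0$ applies to the projected matrix $A-AWW^\top A$. The remaining eigenvectors are unaffected, and their indices are multiples of $k+1$ or exceed $m$. ∎

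For $m=k$, these are eigenvector deflation and the scaled spectral preconditioner of [5, 6].

### 3.2. Perturbation analysis

A perturbation spreads each node over a short interval. Following the usual treatment of outliers [1, 22], we multiply a Chebyshev polynomial by factors that vanish at the nodes, with multiplicities adapted to $\eta$.

**Proposition 3.2.** *Let $0<a\le\beta$ and $\nu_1,\dots,\nu_d\ge\beta$. Suppose that $\Sigma(\mathcal M,A)$ lies in $[a,\beta]\cup\{\nu_1,\dots,\nu_d\}$, apart from at most $d'$ elements larger than $\beta$, counted with multiplicity. If*
$$\sum_{j=1}^d\log(4\nu_j/\beta)\le D/2,\tag{3.1}$$
*then, for every $\ell\ge0$,*
$$\mathcal E_{2(\ell+d+d')}(\mathcal M,\eta)\le2\exp\bigl(-\ell\sqrt{a/\beta}\bigr).$$

*Proof.* Fix $\widetilde A\in\mathcal B_\eta$. Set $N=2(\ell+d+d')$ and $\epsilon=2\exp(-\ell\sqrt{a/\beta})$. Let $p_0\in\mathbb P_\ell(0)$ be the scaled Chebyshev polynomial of $[a/2,2\beta]$. The standard estimate on this interval, and the bound $|T_\ell(y)|\le(2|y|)^\ell$ for $|y|\ge1$, give
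$$|p_0(x)|\le\epsilon\max\{1,8x/(3\beta)\}^\ell,\qquad x\ge a/2.$$

Let $\xi$ range over the perturbed exceptional elements that exceed $2\beta$, and define
$$p(x)=p_0(x)\prod_\xi(1-x/\xi)\prod_{j=1}^d(1-x/\nu_j)^{q_j},\qquad q_j=1+\Bigl\lfloor\frac{N\log(4\nu_j/\beta)}{D}\Bigr\rfloor.$$
By (3.1), $\deg p\le\ell+d'+d+N/2=N$.

On $[a/2,2\beta]$, all the additional factors have modulus at most one, so $|p|\le\epsilon$. If $|x/\nu_j-1|\le\eta$, then $x\le3\nu_j/2$, and every additional linear factor has modulus at most $4\nu_j/\beta$. Hence
$$|p(x)|\le\epsilon\,(4\nu_j/\beta)^N\eta^{q_j}\le\epsilon.$$
By Lemma 2.2(1), every other element of $\Sigma(\mathcal M,\widetilde A)$ is one of the zeros $\xi$. ∎

**Theorem 3.3.** *Let $A$ be any SPD matrix and let $k\le m\le n$. If*
$$\sum_{i=1}^m\log(4\lambda_i/\lambda_m)\le\tfrac12(k+1)\log(1/\eta),$$
*then both methods of Lemma 3.1 satisfy*
$$\mathcal E_{2\ell+2\lfloor m/(k+1)\rfloor}(\mathcal M,\eta)\le2\exp(-\ell/\sqrt{\kappa_m}),\qquad \ell\ge0.$$

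*Proof.* The node $\nu_j$ is the smallest of the $k+1$ eigenvalues with indices in $((j-1)(k+1),j(k+1)]$. The hypothesis therefore implies (3.1) with $\beta=\lambda_m$. Apply Proposition 3.2 with $a=\lambda_n$ and $d'=0$. ∎

### 3.3. Construction from one Lanczos run

A similar subspace can be built without converged eigenvectors. Suppose that $N$ Lanczos steps on the reference system, with $k<N<n$, have produced
$$AV=VT+fe_N^\top,\qquad V^\top V=I_N,\qquad V^\top f=0.$$
Let $\beta$ be the largest eigenvalue of the projected matrix when all of $V$ is deflated. Put $c=e_N^\top T^{-1}e_N$ and $T'=T-e_Ne_N^\top/c$. The matrix $T'$ is positive semidefinite of rank $N-1$.

Apply the formulas of Lemma 3.1 to the $N-1$ positive eigenpairs of $VT'V^\top$. This gives $W$, with $\mathcal R(W)\subset\mathcal R(V)$, and $d=\lfloor(N-1)/(k+1)\rfloor$ nodes $\nu_j$.

**Proposition 3.4.** *If $\sum_{\nu_j>\beta}\log(4\nu_j/\beta)\le D/2$, then deflated CG with this $W$ satisfies*
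$$\mathcal E_{2\ell+4d+2}(\mathcal M,\eta)\le2\exp\bigl(-\ell\sqrt{\lambda_n/\beta}\bigr),\qquad\ell\ge0.$$

*Proof.* Let $u=c^{-1/2}Ve_N+c^{1/2}f$ and $A'=A-uu^\top$. In an orthonormal basis extending $V$, we have $A'=\operatorname{diag}(T',S)$, where $S$ is the Schur complement of $T$ in $A$. In particular $\|S\|_2=\beta$. By the computation in Lemma 3.1, all eigenvalues above $\beta$ of the projected matrix for $(A',W)$ are nodes. Let $M$ be their number, with multiplicity.

For $\delta>0$, the inverses of $A+\delta I$ and $A'+\delta I$ differ by rank one. Their compressions to $\mathcal R(W)^\perp$ differ by rank at most one, and so do the inverses of these compressions, which are the Schur complements. Since $W^\top A'W=I$, we may let $\delta\to0$. The projected matrices for $(A,W)$ and $(A',W)$ thus differ by rank at most one.

Consequently, $\Sigma(\mathcal M,A)$ has at most $M+1$ elements above $\beta$. Each node loses at most one in multiplicity, so at least $M-d$ of these elements are nodes. Apply Proposition 3.2 with $a=\lambda_n$ and $d'=d+1$. ∎

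## 4. The optimal rate for polynomially decaying spectra

We now show that the preceding construction has the optimal order under a one-sided regularity condition.

**Assumption 4.1.** There is $\alpha>0$ such that $\lambda_i/\lambda_j\le(j/i)^\alpha$ whenever $i<j$.

Examples are $\lambda_i=(n/i)^\alpha$ and $\lambda_i=1+(M/i)^\alpha$. Multiple eigenvalues and flat tails are allowed.

### 4.1. A sampling inequality

The next lemma says when a set of tight clusters is as difficult for a polynomial as a whole interval. Its proof uses a product of sinc functions as a multiplier, as in [16]. It also uses Bernstein's inequality to localize, as in proofs of Logvinenko–Sereda theorems [18].

We need two standard facts [3, Chapters 6 and 11]. If $\Phi$ is entire of exponential type at most $\chi$ and $|\Phi|\le H$ on $\mathbb R$, then
$$|\Phi(z)|\le He^{\chi|\operatorname{Im}z|},\qquad \sup_{\mathbb R}|\Phi^{(q)}|\le\chi^qH.\tag{4.1}$$

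**Lemma 4.2.** *For $\alpha>0$ and $B\ge1$, there is $C=C(\alpha,B)$ with the following property. Let $k,\ell\ge1$, $\sigma\in[0,1/e]$, $\kappa\ge C$, and*
$$m=\ell+k\min\{\ell,\lfloor\log(1/\sigma)\rfloor\}.$$
*Suppose that for every $x\in[B,\kappa/B]$ there are $h>0$ and $x_0,\dots,x_k\in\Sigma$ such that, for all $i,j$,*
$$h\le\frac Bm\Bigl(\frac x\kappa\Bigr)^{1/\alpha},\qquad\Bigl|\log\frac{x_i}x\Bigr|\le kh,\qquad\Bigl|\log\frac{x_i}{x_j}\Bigr|\ge\frac{\sigma h}B|i-j|.\tag{4.2}$$
*Then $\varepsilon_\ell(\Sigma)\ge\exp\bigl(-C(1+\ell/\sqrt\kappa)\bigr)$.*

*Proof.* We turn the optimal polynomial into a bounded entire function, locate the maximum of that function, and estimate the maximum by interpolation from $\Sigma$.

Set
$$\gamma=2/\alpha,\qquad R=2e\sqrt B,\qquad C_1=\frac3{1-2^{-\gamma}},\qquad C_2=e^{4C_1}.$$
A large constant $K=K(\alpha,B)$ will be fixed in Step 3. Assume $\kappa\ge(KR)^2$, and let $Y=\min\{\sqrt\kappa/K,R\ell\}$, so that $Y\ge R$.

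Let $p(x)=\prod_{i=1}^\ell(1-\zeta_ix)$ attain $\epsilon=\varepsilon_\ell(\Sigma)$. Replacing $\zeta_i$ by $\max\{\operatorname{Re}\zeta_i,0\}$ does not increase $|p|$ on $(0,\infty)$. We may therefore assume $\zeta_i\ge0$.

*Step 1: the entire function.* With $\operatorname{sinc}y=(\sin y)/y$, define the finite product
$$\phi(y)=\prod_{j\ge0}\operatorname{sinc}(2^jy/Y)^{n_j},\qquad n_j=\lfloor3\ell\,2^{-j(1+\gamma)}\rfloor.$$
Its type is at most $C_1\ell/Y$, and $|\phi(y)|\le\min\{1,(Y/|y|)^{3\ell}\}$ for real $y$.

For $0<y\le2C_2Y$, take the least $j\ge0$ with $2^jy\ge Y$. Then $2^{-j}\ge y/(2C_2Y)$ and $|\operatorname{sinc}(2^jy/Y)|\le\sin1$. This factor alone gives
$$|\phi(y)|\le2e^{-c_1w(y)},\qquad w(y):=\ell\,(y/Y)^{1+\gamma},\tag{4.3}$$
where $c_1>0$ depends only on $\alpha$.

Let $J=\lceil RC_1\ell/Y\rceil$. Since $Y\le R\ell$, we have $J\le2RC_1\ell/Y$. Define
$$\Phi(y)=p(y^2)\,\phi(y)\,\sin^J(y/R).$$
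This function is real on $\mathbb R$, tends to zero at $\pm\infty$, and has type at most
$$\chi:=2J/R\le4C_1\ell/Y.$$
Its modulus is even and attains its maximum $H>0$ over $\mathbb R$ at some $y_*\ge0$.

*Step 2: location of the maximum.* The Taylor expansion of $\Phi$ at zero begins with $(y/R)^J$. By (4.1) and Taylor's theorem,
$$|\Phi(y)|\le H\frac{(\chi|y|)^J}{J!}\le H\Bigl(\frac{2e|y|}R\Bigr)^J,\qquad y\in\mathbb R.$$
Taking $y=y_*$, and then letting $y\to0$, we obtain
$$y_*\ge\sqrt B,\qquad H\ge(2e)^{-J}.\tag{4.4}$$

Next, $|\phi(iY)|\ge1$ and $|\sin(iY/R)|\ge1$, so (4.1) gives $p(-Y^2)\le HC_2^\ell$. For $y\ge Y$, nonnegativity of the $\zeta_i$ implies $|p(y^2)|\le(y/Y)^{2\ell}p(-Y^2)$. Hence $|\Phi(y)|\le H(C_2Y/y)^\ell$ for $y\ge Y$, and so
$$y_*\le C_2Y.$$

*Step 3: interpolation.* For large $K$, the point $x=y_*^2$ lies in $[B,\kappa/B]$. Take $h$ and $x_i$ from (4.2), and put $y_i=\sqrt{x_i}$. Since $\sqrt\kappa\ge KY$,
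$$h\le BK^{-\gamma}(y_*/Y)^\gamma/m.$$
As $k\le m$, we have $kh\le1$ for large $K$. With $r=khy_*$, it follows from (4.2) that
$$\frac{y_*}2\le y_i\le2y_*,\qquad|y_i-y_*|\le r,\qquad|y_i-y_j|\ge\frac{\sigma r}{4Bk}|i-j|.\tag{4.5}$$

Let $q=\lfloor2e\chi r\rfloor$, $w_*=w(y_*)$, and $\delta=8eC_1BK^{-\gamma}$. The bounds on $\chi$ and $h$ give
$$q\le\delta w_*k/m.$$
Take $K$ so large that $\delta C_2^{1+\gamma}<1$. Then $q<k\ell/m\le k$. If $q\ge1$, then $m<k\ell$. By the definition of $m$, this forces $\sigma>0$ and $k\log(1/\sigma)\le2m$. In that case,
$$q\log(1/\sigma)\le2\delta w_*.\tag{4.6}$$

Interpolate $\Phi$ at the $q+1$ points $y_i$ with $i=0,\lfloor k/q\rfloor,\dots,q\lfloor k/q\rfloor$, or at $y_0$ alone if $q=0$. By (4.1), the interpolation error at $y_*$ is at most
$$H\frac{(\chi r)^{q+1}}{(q+1)!}\le H\Bigl(\frac{e\chi r}{q+1}\Bigr)^{q+1}\le\frac H2.$$

Let $\Lambda$ be the sum of the moduli of the Lagrange basis polynomials at $y_*$. If $q=0$, then $\Lambda=1$. Otherwise, the $i$th and $j$th selected points are at least $|i-j|\sigma r/(8Bq)$ apart, and
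$$\Lambda\le\sum_{i=0}^q\frac{(8Bq/\sigma)^q}{i!\,(q-i)!}\le\Bigl(\frac{16eB}\sigma\Bigr)^q.$$
By (4.6), in both cases $\Lambda\le e^{C_3\delta w_*}$, where $C_3=2+2\log(16eB)$.

Finally, $|p(y_i^2)|\le\epsilon$, so (4.3) and (4.5) yield
$$H\le2\Lambda\max_i|\Phi(y_i)|\le4\epsilon\exp\bigl((C_3\delta-2^{-1-\gamma}c_1)w_*\bigr).$$
For large $K$, the exponent is nonpositive. Then (4.4) gives $\epsilon\ge(2e)^{-J}/4$. Since $J\le2C_1\max\{1,RK\ell/\sqrt\kappa\}$, the lemma follows. ∎

### 4.2. Comparison between optimal and spectral methods

We can now prove the first main result.

**Theorem 4.3.** *Let Assumption 4.1 hold. There are $c,C>0$, depending only on $\alpha$, such that the following holds for all $k,\ell\ge1$ and $\eta\in[0,1/e]$.*

1. *Let $m=\ell+k\min\{\ell,\lfloor\log(1/\eta)\rfloor\}$. If $m\le n$ and $\kappa_m\ge C$, then*
$$c\exp\Bigl(-\frac{C\ell}{\sqrt{\kappa_m}}\Bigr)\le\mathcal E^*_{k,\ell}(\eta)\le C\exp\Bigl(-\frac{c\ell}{\sqrt{\kappa_m}}\Bigr).$$
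*A method of each type satisfies the upper bound.*
2. *The same statement holds for $\mathcal E^{\rm sp}_{k,\ell}(\eta)$ with $m=\ell+k$.*

*Proof.* Scale $A$ so that $\lambda_n=1$. Take $\theta=1$ in Lemma 3.1, and put $\ell'=\lfloor\ell/4\rfloor$.

*Upper bound in (2).* Use the $k$ leading eigenvectors, and let $m'=k+\ell'$. At most $\ell'$ elements of the effective spectrum exceed $\lambda_{m'}$. Proposition 3.2, with $d=0$ and $d'=\ell'$, gives
$$\mathcal E_\ell(\mathcal M,\eta)\le2\exp(-\ell'/\sqrt{\kappa_{m'}}).\tag{4.7}$$
Since $(k+\ell)/4\le m'\le k+\ell$, Assumption 4.1 gives $\kappa_{m'}\le4^\alpha\kappa_{k+\ell}$. Together with $\ell'\ge\ell/4-1$, this proves the bound.

*Upper bound in (1).* Let $z=\min\{\ell,\lfloor D\rfloor\}$. If $kz<\ell$, then $m<2\ell$, and the preceding argument applies with $m'\ge m/8$.

Otherwise, put $K=8(\alpha+1)$, $d=\lfloor z/K\rfloor$, and $m'=\max\{k,d(k+1)\}$. Then $m/(4K)\le m'\le m$. Apply Lemma 3.1 with $m'$ eigenpairs. If $d\ge1$,
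$$\sum_{j=1}^d\log\frac{4\nu_j}{\lambda_{m'}}\le d\log4+\alpha\log\frac{d^d}{d!}\le d(\log4+\alpha)\le\frac D2.$$
If $d=0$, the sum is empty. Since $2(\ell'+d)\le\ell$, Proposition 3.2 again gives (4.7), now with $\kappa_{m'}\le(4K)^\alpha\kappa_m$.

*Preparation for the lower bounds.* We verify (4.2) with $\kappa=\kappa_m$ and $B=e^{4\alpha}+10\alpha+5$. Given $x\in[B,\kappa/B]$, let $i$ be the largest index with $\lambda_i\ge x$. Then $i\ge m\ge k+1$. Applying Assumption 4.1 to the index pairs $(m,i+1)$ and $(i,n)$ gives
$$2i\ge m(\kappa/x)^{1/\alpha},\qquad n\ge B^{1/\alpha}i\ge3i.\tag{4.8}$$

*Lower bound in (1).* Fix any $k$-vector method, with $\mu_1,\dots,\mu_{n-k}$ as in Lemma 2.2(3). For every positive multiple $i_0$ of $k+1$ with $i_0+2k\le n$, set
$$\widetilde\mu_{i_0+r}=\mu_{i_0+r}\exp(-\eta r/i_0),\qquad r=0,\dots,k.$$
Leave the other elements unchanged. All factors lie in $[1-\eta,1]$. By Lemma 2.2(2), the result is the effective spectrum for a single matrix $\widetilde A\in\mathcal B_\eta$.

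Given $x$ and $i$ as above, let $i_0$ be the largest multiple of $k+1$ not exceeding $i$. Then $i_0>i/2$, and $i_0+2k\le n$ by (4.8). The numbers $x,\mu_{i_0},\dots,\mu_{i_0+k}$ all lie in $[\lambda_{i_0+2k},\lambda_{i_0}]$. This interval has logarithmic length at most $2\alpha k/i_0$. Thus
$$\Bigl|\log\frac{\widetilde\mu_{i_0+r}}x\Bigr|\le\frac{(2\alpha+1)k}{i_0},\qquad
\Bigl|\log\frac{\widetilde\mu_{i_0+r}}{\widetilde\mu_{i_0+r'}}\Bigr|\ge\frac{\eta|r-r'|}{i_0}.$$
By (4.8), condition (4.2) holds with $h=(2\alpha+1)/i_0$ and $\sigma=\eta$. Lemma 4.2 gives the bound.

*Lower bound in (2).* Take $\widetilde A=A$. The effective spectrum of a spectral method contains all but at most $k$ eigenvalues of $A$. From index $i$ onward, consecutive eigenvalues have logarithmic distance at most $u=\alpha/i$. Moreover, $(4k+1)u\le4\alpha\le\log x$.

Hence, for each $j=0,\dots,2k$, some eigenvalue $\lambda$ satisfies
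$$2ju<\log(x/\lambda)\le(2j+1)u.$$
At least $k+1$ of these eigenvalues remain in the effective spectrum. Listed in order, they satisfy (4.2) with $h=5u$ and $\sigma=1/e$. For this $\sigma$, Lemma 4.2 has $m=\ell+k$, which completes the proof. ∎

The term $\ell$ in $m$ counts the outliers that CG removes by itself, and the second term measures the value of the stored vectors. When $\eta$ is a fixed constant, eigenvectors are optimal up to constants. As $\eta$ decreases, each additional digit of agreement between $A$ and $\widetilde A$ is worth $\Theta(k)$ more eigenvectors, until the gain saturates at $k\ell$. The order of the spectral rate does not improve with this agreement.

## 5. The exact asymptotic convergence factor

To obtain exact constants, we consider sequences of matrices with a limiting eigenvalue distribution, as in [2]. All limits in this section are taken as $n\to\infty$.

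**Assumption 5.1.** The spectra of the matrices $A=A_n$ lie in a fixed compact interval $\mathcal I\subset(0,\infty)$, and $n^{-1}\sum_i\delta_{\lambda_i}$ converges weakly to a measure $\omega$. There are fixed $c_0>0$ and $\zeta\ge1$ such that
$$\lambda_i-\lambda_j\ge c_0\bigl((j-i)/n\bigr)^\zeta,\qquad i<j.$$

For a fixed condition number larger than one, this covers geometrically spaced and equally spaced eigenvalues with $\zeta=1$, and Chebyshev-spaced eigenvalues with $\zeta=2$.

### 5.1. A penalized equilibrium problem

**Lemma 5.2.** *Let Assumption 5.1 hold and let $\tau>0$. There is a unique continuous function $g:\mathbb C\to\mathbb R$ such that, for some constant $g_\infty$,*
$$g(z)=g_\infty+\frac1\tau\int\log|z-x|\,g(x)\,d\omega(x),\qquad\int g\,d\omega=\tau.\tag{5.1}$$
*It is nonnegative. The function $f=g/\tau$ minimizes*
$$\iint\log\frac1{|x-y|}\,f(x)f(y)\,d\omega(x)\,d\omega(y)+\tau\int f^2\,d\omega\tag{5.2}$$
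*over all $f\in L^2(\omega)$ with $\int f\,d\omega=1$.*

*Proof.* By Assumption 5.1, an interval of length $r$ has $\omega$-measure $O(r^{1/\zeta})$. Hence $\int\log_+^2(r/|z-x|)\,d\omega(x)=O(r^{1/\zeta})$ uniformly in $z$. It follows that $z\mapsto\log|z-\cdot|$ is continuous into $L^2(\omega)$, and that (5.2) is a bounded quadratic form.

A compactly supported signed measure of mass zero and finite energy has nonnegative logarithmic energy [24, Lemma I.1.8]. Thus (5.2) is strongly convex on the constraint hyperplane, and it has a unique critical point $f$ there. The critical point equation says that $\tau f-\int\log|\cdot-x|f(x)\,d\omega(x)$ is constant $\omega$-almost everywhere. This is (5.1) for $g=\tau f$, and the right-hand side of (5.1) extends $g$ continuously to $\mathbb C$. Conversely, every solution of (5.1) gives a critical point.

Since $g(z)\to\infty$ as $|z|\to\infty$, the open set $\{g<0\}$ is bounded. There, $\Delta g=2\pi g\,\omega/\tau\le0$ in the sense of distributions, and $g$ vanishes on the boundary. By the minimum principle, the set is empty. ∎

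The penalty in (5.2) represents the self-energy of many tiny clusters. It is analogous to the extra term that appears in the homogenization of perforated domains [4].

### 5.2. The optimal factor

**Theorem 5.3.** *Let Assumption 5.1 hold. Let $k$, $\ell$, and $D=\log(1/\eta)$ depend on $n$ in such a way that*
$$D\to\infty,\qquad\ell/D\to\infty,\qquad\ell/n\to0,\qquad kD/n\to\tau\in(0,\infty).$$
*Then, with $g$ as in Lemma 5.2,*
$$\lim_{n\to\infty}\mathcal E^*_{k,\ell}(\eta)^{1/\ell}=e^{-g(0)}.$$
*Both methods of Lemma 3.1 with $m=n$ attain this limit.*

*Proof.* The hypotheses imply $k\to\infty$ and $k/n\to0$. Let $\psi=g\,\omega/\tau$, which is a probability measure. For $0<r\le1$, set
$$U(z)=\int\log|z-x|\,d\psi(x)=g(z)-g_\infty,\qquad U_r(z)=\int\log\max\{|z-x|,r\}\,d\psi(x).$$
Then $U\le U_r\le U+O(r^{1/\zeta})$ uniformly.

If positive measures on a fixed compact interval converge weakly to $\psi$, their truncated potentials converge to $U_r$ uniformly on compact sets, by equicontinuity. We discretize $\psi$ twice: as the zeros of a polynomial for the upper bound, and as interpolation points for the lower bound. Fix $\delta\in(0,1)$. The $o(\cdot)$ terms below refer to fixed $\delta$ and $r$.

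*Upper bound.* Use Lemma 3.1 with $m=n$, and count $\theta=\lambda_n$ as one more node. The effective spectrum for $A$ consists of nodes, and $D^{-1}\sum_j\delta_{\nu_j}\to\omega/\tau$. Put
$$L=(1-\delta)\ell,\qquad q_j=\lceil Lg(\nu_j)/D\rceil,\qquad P(x)=\prod_j(x-\nu_j)^{q_j}.$$
There are $O(D)=o(L)$ nodes, so $L^{-1}\sum_jq_j\delta_{\nu_j}\to\psi$. Thus $\deg P\le\ell$ for large $n$, and $\log|P(0)|=LU(0)+o(L)$.

Suppose $|x/\nu_j-1|\le\eta$. Since $q_j=O(L/D)$, the $j$th factor contributes at most
$$q_j(-D+O(1))\le-Lg(x)+o(L)$$
to $\log|P(x)|$. The other factors contribute at most $LU_r(x)+o(L)$. Therefore, uniformly in $j$ and $x$,
$$\frac1L\log\Bigl|\frac{P(x)}{P(0)}\Bigr|\le-g(0)+O(r^{1/\zeta})+o(1).$$
By Lemma 2.2(1), this covers the effective spectrum for every $\widetilde A\in\mathcal B_\eta$. Letting $n\to\infty$, and then $r,\delta\to0$, proves the upper bound.

*Lower bound.* Take any $k$-vector method, with $\mu_i$ as in Lemma 2.2(3). All estimates will be uniform in the method. Put
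$$L=(1+\delta)\ell,\qquad Q=\Bigl\lceil\frac LD\max_{\mathcal I}g\Bigr\rceil,\qquad v=\lceil k/D\rceil,\qquad k'=k+Q+v.$$
Then $Q=O(L/D)$. Since $\ell/n\to0$, we also have $k'/k\to1$.

For $j\ge1$ with $(j+1)k'\le n$, the interval $J_j=[\lambda_{jk'+Q+k},\lambda_{jk'}]$ contains $\mu_{jk'+1},\dots,\mu_{jk'+Q}$. Define
$$q_j=\Bigl\lfloor\frac LD\min_{J_j}g\Bigr\rfloor,\qquad X_j=\{\mu_{jk'+i}\,e^{-\eta i/q_j}:1\le i\le q_j\},\qquad X=\bigcup_jX_j,$$
with $X_j$ empty if $q_j=0$. By Lemma 2.2(2), $X$ is contained in the effective spectrum for some $\widetilde A\in\mathcal B_\eta$.

For $h\ne j$, the intervals $J_j$ and $J_h$ are separated by an index gap of $(|h-j|-1)k'+v$. Since $\eta=o(D^{-2\zeta})$, Assumption 5.1 gives, for large $n$ and a fixed $c>0$,
$$\operatorname{dist}(X_j,X_h)\ge c\Bigl(\frac{|h-j|-1+1/D}D\Bigr)^\zeta.\tag{5.3}$$

The $J_j$ are disjoint, so all but $O(\sqrt D)$ of them have length at most $D^{-1/2}$. Also, $D^{-1}\sum_j\delta_{\lambda_{jk'}}\to\omega/\tau$, and rounding the $q_j$ changes their sum by $O(D)=o(L)$. Hence
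$$\frac1L\sum_{x\in X}\delta_x\to\psi.$$
In particular, $X$ has more than $\ell$ points for large $n$.

Fix $x\in X_j$. We bound $\sum_{x'\ne x}\log|x-x'|$ from below. Within $X_j$, the $i$th and $i'$th points are at least $c'\eta|i-i'|/q_j$ apart, for a fixed $c'>0$. Using $(i-1)!\,(q-i)!\ge(q/(2e))^{q-1}$, we obtain
$$\sum_{x'\in X_j\setminus\{x\}}\log|x-x'|\ge-q_j(D+O(1))\ge-Lg(x)-o(L).\tag{5.4}$$

For the other groups, we use (5.3) and the inequality $\sum_{i\ge1}\log_+(T/i)\le T$. They give
$$\sum_{x'\in X\setminus X_j}\log_+\frac r{|x-x'|}\le2Q\Bigl(O(\log D)+\sum_{i\ge1}\log_+\frac{rD^\zeta}{c\,i^\zeta}\Bigr)\le L\bigl(o(1)+O(r^{1/\zeta})\bigr).$$
The sum of $\log\max\{|x-x'|,r\}$ over the same points is $LU_r(x)+o(L)$. Together with (5.4), this yields
$$\frac1L\sum_{x'\in X\setminus\{x\}}\log|x-x'|\ge-g_\infty-O(r^{1/\zeta})-o(1).$$

Finally, $\sum_{x'\ne x}\log x'=LU(0)+o(L)$. For any $p\in\mathbb P_\ell(0)$, Lagrange interpolation on $X$ therefore gives
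$$1=p(0)\le\max_X|p|\sum_{x\in X}\prod_{x'\ne x}\frac{x'}{|x-x'|}\le\max_X|p|\cdot\exp\Bigl(L\bigl(g(0)+O(r^{1/\zeta})+o(1)\bigr)\Bigr).$$
Letting $n\to\infty$, and then $r,\delta\to0$, proves the lower bound. ∎

In this regime, the best deflation subspace and the best rank-$k$ preconditioner have exactly the same worst-case convergence factor. The setup products of deflation do not improve it.

## 6. Cost and examples

### 6.1. Computational complexity

Once their vectors are available, the methods of Lemma 3.1 have the same storage and cost per iteration as their spectral counterparts. Type (D) needs $k$ products with $\widetilde A$ before iterating, and type (P) needs none.

The additional work is done once, on the reference system. Lemma 3.1 requires $m$ eigenpairs instead of $k$, and Proposition 3.4 requires access to a Lanczos basis. Our optimality statements do not count this work.

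### 6.2. Model spectra

The following are evaluations of the analysis, not floating-point experiments.

**Power law.** Let $\lambda_i=(n/i)^2$ and $k=\lceil\sqrt n\rceil$, and fix a sufficiently small tolerance. Here $\ell/\sqrt{\kappa_m}=\ell m/n$. By Theorem 4.3, the best spectral method needs $\Theta(\sqrt n)$ iterations as $n\to\infty$. The best $k$-vector method needs
$$\Theta\Bigl(n^{1/4}+\frac{\sqrt n}{\log(1/\eta)}\Bigr).$$

**Shifted one-dimensional Laplacian.** Let $\lambda_i=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\frac{\pi i}{n+1}$ with $\kappa>1$ fixed. Then $\omega$ is the equilibrium measure of $[1,\kappa]$. Equation (5.1) is solved by $\tau$ plus the Green function of the complement of this interval. In the regime of Theorem 5.3, the optimal factor is therefore
$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,\lim_{n\to\infty}\eta^{k/n}.$$
Thus $o(n)$ vectors strictly improve the Chebyshev factor, although the spectrum has no outliers.

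**A test matrix of [6].** Take $n=4000$, $k=60$, and
$$\lambda_i=1+\frac{n-i}{n-1}\bigl[1+(10^6-2)\,0.94^{\,i-1}\bigr].$$
With $m=244$, Lemma 3.1 leaves the nodes $\nu_1\approx2.405\times10^4$, $\nu_2\approx545.4$, and $\nu_3\approx14.23$. The rest of the effective spectrum lies in $[1,2.217]$.

The scaled Chebyshev polynomial of degree 9 for $[0.99,2.22]$ has modulus below $10^{-6}$ on that interval. Multiply it by
$$(1-x/\nu_1)^{11}(1-x/\nu_2)^6(1-x/\nu_3)^3.$$
Near the three nodes, the factors that do not vanish there amplify the level $10^{-6}$ by less than $10^{64}$, $10^{35}$, and $10^{15}$, respectively. For $\eta\le10^{-6}$, the factors $\eta^{11}$, $\eta^6$, and $\eta^3$ compensate for this growth. Hence 29 iterations reduce the error by a factor $10^{-6}$ for every $b$, every $t\le10^{-6}$, and every symmetric $E$ with $\|E\|_F=1$.

Deflating the 60 leading eigenvectors, by contrast, leaves at least 30 eigenvalues whose successive ratios are at least $1.3$. Lagrange interpolation at these points shows that the worst-case error ratio after 29 iterations is at least
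$$\prod_{i\ge1}\frac{1.3^i-1}{1.3^i+1}>5\times10^{-4},$$
even at $t=0$.

## 7. Conclusion

We determined the best worst-case CG convergence obtainable on a perturbed system from $k$ stored vectors, used by deflation or by symmetric low-rank preconditioning. Under the hypotheses of Theorem 4.3, the vectors are worth $\Theta(k\min\{\ell,\log(1/\eta)\})$ eigenvectors. In the regime of Theorem 5.3, the optimal factor is given exactly by a penalized equilibrium problem. In both cases, a preconditioner that needs no setup products with the new matrix attains the optimal rate.

Several questions remain. Theorem 3.3 applies to arbitrary spectra, but our lower bounds need Assumption 4.1 or 5.1. They do not cover nonsymmetric preconditioners or methods that update their vectors during the new solve. It would also be useful to know whether rounding errors affect the clustered methods only through an effective value of $\eta$.
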